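\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Loc}{\mathcal{L}}
\newcommand{\Cost}{\mathcal{C}}

\title{How Much Can a Temporally Consistent\\ Ridesharing Platform Pay Its Drivers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ridesharing platform that replans from scratch after every declined dispatch gives drivers a way to reset prices. The Spatio-Temporal Pricing (STP) mechanism of Ma, Fang and Parkes removes the incentive to do so by giving drivers their lowest competitive payoffs. We ask whether such low pay is necessary. We work in their complete information model, with nondecreasing exit costs and any domain of trip costs that allows all costs to be positive. We characterize the temporally consistent mechanisms that select core outcomes and make obedience subgame perfect. They are exactly those in which no driver's payoff exceeds her \emph{rewound value}: move her back one period, compute what a replica of her would add to welfare there, and add the cost of her trip. A cancellation fee raises this cap one for one. One mechanism in the class, \emph{rewind pricing}, is best for every driver in every economy. With stationary trip costs it can pay far more than STP. With unrestricted trip costs and no fee, every driver who could just have deviated must receive exactly her STP payoff. We also characterize resistance to one-period joint deviations without side payments. STP always has this property, and rewind pricing can fail it.
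\end{abstract}

\section{Introduction}

Drivers on a ridesharing platform are free to turn down work. When one of them does, the platform must reassign riders and revise prices. This keeps the service reliable, but it also means that a driver who dislikes the current prices can force the platform to compute new ones.

Ma, Fang and Parkes~\cite{MFP} showed how to reconcile replanning with incentives. Their Spatio-Temporal Pricing (STP) mechanism computes a competitive equilibrium (CE) of the whole space-time market, and computes another after any deviation. It is \emph{temporally consistent}: a new plan depends on where the drivers are, and not on how they got there. Accepting every dispatch is a subgame-perfect equilibrium.

Competitive prices are usually not unique. A driver's CE payoff can be as high as her \emph{marginal product}, the welfare lost if she is removed. It can be as low as her \emph{replica value}, the welfare gained if she is duplicated. STP chooses the low end, and the difference can be the entire surplus. A lone driver carrying a lone rider may be paid only her cost, however valuable the trip. Ma et al.\ show by example that always choosing the high end destroys incentives. This leaves several questions:
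\begin{itemize}
\item (Necessity) Do the properties of STP force the lowest competitive pay?
\item (Optimality) If not, how much can drivers be paid, and how much more does a cancellation fee allow?
\item (Collusion) Does higher pay give groups of drivers a reason to deviate together?
\end{itemize}

\subsection{Our results}

\paragraph{The model.}
We use the discrete time, complete information model of~\cite{MFP}, with impatient riders and drivers who share the same costs. As under STP, every deviation triggers a new plan. We assume that leaving earlier is weakly more costly. Each period's trip costs come from a given domain, which must contain a matrix of strictly positive costs. The leading cases are \emph{unrestricted} costs, as in the general model of~\cite{MFP}, and \emph{stationary} costs, as in its simulations. A driver who deviates pays a fee $f\ge0$, with $f=0$ in the original model. A \emph{core mechanism} is a temporally consistent mechanism whose plans are budget balanced and in the core from every time onward.

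\paragraph{Main results.}
Incentive compatibility links the plan for one economy to the plans for all economies that deviations can produce. We show that it reduces to a separate test in each economy. Take a driver who could have started a trip in the preceding period, and move her back to its origin. Compute her replica value there, add the cost of the trip, and minimize over the possible origins and costs. We call the result her \emph{rewound value} $U_i$.
\begin{itemize}
\item A core mechanism is subgame-perfect incentive compatible if and only if no plan gives any driver $i$ more than $U_i+f$ (Theorem~\ref{thm:char}).
\item Among these mechanisms, \emph{rewind pricing} is best for all drivers in all economies. Its payoffs have an explicit formula, and for $f=0$ it has every property that the main theorem of~\cite{MFP} establishes for STP (Theorem~\ref{thm:best}). With stationary costs it can give drivers most of the surplus where STP gives them none.
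\item With unrestricted costs, the rewound value of such a driver equals her replica value. Without a fee, her STP payoff is then the only possible one (Corollary~\ref{cor:unique}). It remains an upper bound when the core is replaced by efficiency, budget balance, rider individual rationality, and equal treatment of drivers (Theorem~\ref{thm:nocore}).
\item A similar test characterizes the core mechanisms under which no group of drivers can all gain from a joint deviation in one period, without side payments. STP always passes it. With stationary costs, rewind pricing can fail it (Theorem~\ref{thm:walk} and Example~\ref{ex:walk}).
\end{itemize}

The operational lesson is that a platform without memory must price each driver as though she had just deviated. It can pay her more than her replica value only to the extent that she would have had a better option one period earlier. The main step of the proof builds a past in which an outsider, who never enters, holds the driver's promised payoff down to the value of that option.

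\subsection{Related Work}

The closest work is~\cite{MFP}. We take from it the model, the flow formulation, and the lattice and core structure of CE payoffs. The sufficiency half of Theorem~\ref{thm:char} adapts its incentive proof. Among CE selections that replan after deviations, it shows that the lowest works and the highest fails. To our knowledge, the selections in between have not been studied.

Zhao et al.~\cite{Zhao} use potentials to characterize fair and incentive compatible payments for a fixed routing plan. Their payments do not respond to deviations, so our constraint does not arise. Cashore, Frazier and Tardos~\cite{CFT} re-solve a stochastic model in every period and prove asymptotic guarantees for large markets. Rheingans-Yoo et al.~\cite{RY} allow penalties when eliciting drivers' location preferences. Yu, Ma and Wierman~\cite{YMW} study drivers who go offline together, in a nonatomic model of one region with gradually adjusting prices.

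Gul and Stacchetti~\cite{GS} describe the extreme Walrasian prices by adding and removing goods. In assignment markets, minimum prices are strategy-proof for buyers~\cite{Leonard}, resist manipulation by groups of buyers~\cite{DG}, and are characterized by strategy-proofness together with standard axioms~\cite{MS}. Those results concern private information, and select the prices that are best for the strategic side. Here the issue is obedience, and with unrestricted costs it selects the payoffs that are worst for the strategic side. Our comparison lemma is a standard argument of discrete convex analysis~\cite{Murota}, and its use for groups is in the spirit of~\cite{DG}.

Finally, relocating before a replan resembles investing before a matching market opens~\cite{CMP,FR}. The difference is that an obedient driver keeps the prices she was promised, and only a deviation reopens the market.

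\section{Preliminaries}\label{sec:prelim}

Fix a finite set $\Loc$ of locations and integer travel times $\delta(a,b)\ge1$, with $\delta(a,a)=1$. Fix exit costs $0=\kappa_0\le\kappa_1\le\cdots$ and a set $\Cost$ of nonnegative $\Loc\times\Loc$ cost matrices. We assume throughout that \emph{some matrix in $\Cost$ has all entries positive}. Costs are \emph{unrestricted} if $\Cost$ contains all nonnegative matrices, and \emph{stationary} if $\Cost$ consists of one matrix.

An \emph{economy} $E$ has times $0,\dots,T$, a matrix $c^t\in\Cost$ for each period $t<T$, and finitely many riders and drivers. The trip $(a,b,t)$ costs $c^t_{ab}$ and ends at time $t+\delta(a,b)$, which must be at most $T$. Rider $j$ wants one particular trip and values it at $v_j\ge0$. Driver $i$ has type $(\beta_i,\ell_i,\tau_i)$ and becomes available at location $\ell_i$ at time $\tau_i\le T$. If $\beta_i=1$ she is already on the platform. If $\beta_i=0$ she may enter then, or stay out for good at no cost. An available driver on the platform at time $t$ either starts a trip, with or without a rider, or exits at cost $\kappa_{T-t}$.

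Utilities are quasi-linear, and welfare is the value of the served riders minus all costs. We identify economies that differ by a shift of time, and use negative times when convenient.

\subsection{Plans and Mechanisms}

A \emph{plan} specifies the action and payment of each available driver in each period, and the payment of each served rider. It is \emph{budget balanced} if riders pay in total at least what drivers receive. It is in the \emph{core} if it is budget balanced and the utilities of every set of drivers and riders sum to at least the welfare that this set can create alone. It is \emph{individually rational for riders} if no rider pays more than her value, and \emph{envy-free for drivers} if drivers of the same type have the same payoff.

The \emph{economy at time $t$} consists of the remaining periods, the riders who start at time $t$ or later, and the drivers who have not left. A driver whose current trip ends at location $b$ at time $t'\ge t$ has type $(1,b,t')$ in it.

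\begin{definition}[Temporally consistent mechanism]
A \emph{temporally consistent mechanism with fee $f\ge0$} assigns a plan to every economy. In each period, each available driver either obeys the plan in force or deviates. She deviates by taking a different action, which must be an empty trip or leaving (exiting or staying out). A deviator receives no payment in that period and pays $f$ to the platform. After any deviation in period $t$, the plan is replaced by the one assigned to the economy at time $t+1$.

It is a \emph{core mechanism} if the remainder of each of its plans, from each time $t$, is in the core of the economy that the plan reaches at time $t$.
\end{definition}

We write $\pi_i(E)$ for the payoff of driver $i$ in the plan assigned to $E$. A mechanism is \emph{subgame-perfect incentive compatible} (SPIC) if, in every economy, always obeying is a subgame-perfect equilibrium among the drivers.

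\subsection{Flows and Potentials}

Drivers flow through a network with a node $(a,t)$ for each location and time, and a sink $\bot$. Empty trips and exits are uncapacitated arcs with their respective costs. Rider $j$ is an arc of capacity one and cost $c_j-v_j$, where $c_j$ is the cost of her trip. A driver of type $(1,a,t)$ starts at $(a,t)$. Drivers of type $(0,a,t)$ start at a separate node, which has free uncapacitated arcs to $(a,t)$ and to $\bot$.

Let $n_i$ be the starting node of driver $i$. We identify a node with its unit vector and $\bot$ with the zero vector, so the \emph{supply} of $E$ is $x=\sum_i n_i$. For any nonnegative integer supply $z$, let $W(z)$ be the optimal welfare and let
\[
\Phi_u(z)=W(z+u)-W(z).
\]
The \emph{replica value} of driver $i$ is $\Phi_i=\Phi_{n_i}(x)$. Her \emph{marginal product} is $\Psi_i=W(x)-W(x-n_i)$.

For a vector $\varphi$ on the nodes, the \emph{drop} along an arc $(u,w)$ is $\varphi_u-\varphi_w$. We call $\varphi$ a \emph{potential} if $\varphi_\bot=0$ and drop plus cost is nonnegative on every uncapacitated arc. A potential is \emph{optimal for $x$} if it minimizes the dual objective
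\[
D_x(\varphi)=\sum_u x_u\varphi_u+\sum_j\max\{v_j-c_j-\Delta_j\varphi,\,0\},
\]
where $\Delta_j\varphi$ is the drop along the arc of rider $j$. The following facts are Lemmas 3--5 of~\cite{MFP} and their proofs, together with Step~1 of the proof of its Theorem~2.

\begin{lemma}[Ma, Fang and Parkes]\label{lem:mfp}
\leavevmode
\begin{enumerate}
\item[(a)] $\Phi(x)$ is the coordinatewise least optimal potential for $x$.
\item[(b)] Take an optimal integral flow and an optimal potential $\varphi$. Let each served rider pay her driver the cost of the trip plus the drop along it. The resulting \emph{CE plan} gives driver $i$ the payoff $\varphi_{n_i}$. It is in the core and strictly budget balanced, and it is individually rational and envy-free for both sides.
\item[(c)] Every core plan is welfare-optimal, and its driver payoffs are $(\varphi_{n_i})_i$ for some optimal potential $\varphi$. The payoff of driver $i$ lies in $[\Phi_i,\Psi_i]$.
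\end{enumerate}
\end{lemma}

Restricting a flow and a potential to later times preserves complementary slackness, so the remainder of a CE plan is a CE plan. Any choice of a CE plan for each economy therefore defines a core mechanism. STP is the choice $\varphi=\Phi(x)$, with $f=0$.

\begin{example}\label{ex:one}
There are two locations $A$ and $B$. Every trip takes one period and has stationary cost $1$, exit is free, and $f=0$. Let $T=1$. One driver has type $(1,A,0)$. One rider values the trip $(A,A,0)$ at $100$. Another, who cannot be reached, values $(B,B,0)$ at $60$. Any fare between $1$ and $100$ for the first rider is competitive, so $\Phi_1=0$ and $\Psi_1=99$. STP sets the fare to $1$.
\end{example}

\section{A Cap on Driver Pay}

In this section we define the rewound value and show that it characterizes incentive compatibility. We begin with a comparison of replica values. Write $x(S)=\sum_{u\in S}x_u$.

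\begin{lemma}[Comparison]\label{lem:comp}
Let $x,x'$ be supplies in the same network, and let $S=\{u:\Phi_u(x)>\Phi_u(x')\}$. If $S$ is nonempty, then $x(S)<x'(S)$. In particular, for every supply $y$, node $u\ne\bot$ and node $w$,
\begin{equation}\label{eq:exchange}
\Phi_u(y+u)\le\Phi_u(y+w)\le\Phi_u(y).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:comp}. In words, the region where replica values rise must have lost drivers. The inequalities~\eqref{eq:exchange} are the substitution properties behind the analysis in~\cite{MFP}.

\subsection{Rewinding a Driver}

For $c\in\Cost$, extend the network of $E$ by a period from time $-1$ to time $0$, with costs $c$ and no riders. Write $W^c$ and $\Phi^c$ for welfare and replica values in the extended network. The nodes one trip away from $u=(a,-1)$ form the set
\[
N(a)=\{(b,\delta(a,b)-1): b\in\Loc,\ \delta(a,b)-1\le T\}.
\]
Let $c(u,w)$ be the cost of the trip from $u$ to $w\in N(a)$. For a supply $z$ supported on times $t\ge0$,
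\begin{equation}\label{eq:step}
\Phi^c_u(z)=\max\Big\{-\kappa_{T+1},\ \max_{w\in N(a)}\big[\Phi_w(z)-c(u,w)\big]\Big\}.
\end{equation}

The \emph{origins} of driver $i$ are $A_i=\{a:n_i\in N(a)\}$, and she is \emph{rewindable} if $A_i$ is nonempty. These are the drivers who could have deviated in the preceding period. Every driver of type $(1,b,0)$ is rewindable. A driver who has not yet entered is not.

\begin{definition}[Rewound value]
The \emph{rewound value} of a rewindable driver $i$ is
\begin{equation}\label{eq:U}
U_i(E)=\inf_{c\in\Cost,\ a\in A_i}\Big[c_{a\ell_i}+\Phi^c_{(a,-1)}\big(x-n_i+(a,-1)\big)\Big].
\end{equation}
For any other driver, $U_i(E)=+\infty$.
\end{definition}

\begin{lemma}[Rewinding]\label{lem:rewind}
Let $i$ be rewindable, $a\in A_i$ and $c\in\Cost$. Put $u=(a,-1)$ and $y=x-n_i$.
\begin{enumerate}
\item[(a)] $\Phi^c_u(y+u)=\min_{w\in N(a)}\Phi^c_u(y+w)$.
\item[(b)] $U_i\ge\Phi_i$. Equality holds if the maximum in~\eqref{eq:step}, for $z=x$, is attained by $w=n_i$.
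\end{enumerate}
\end{lemma}

See Appendix~\ref{app:rewind} for the proof. Part (a) says that rewinding the driver finds the least favorable dispatch that she might have declined.

\subsection{The Characterization}

\begin{theorem}\label{thm:char}
A core mechanism with fee $f$ is SPIC if and only if
\[
\pi_i(E)\le U_i(E)+f\qquad\text{for every economy $E$ and every driver $i$.}
\]
\end{theorem}

The proof, in Appendix~\ref{app:char}, rests on two lemmas about what an obedient driver has been promised. The first is a lower bound that holds at every history. The second shows that the bound can be approached, whichever core mechanism is used.

\begin{lemma}[Promised payoffs]\label{lem:promise}
Consider any history of a core mechanism. Shift time so that the current period starts at $-1$, and let $c$ be its cost matrix. Let $z$ be the supply at time $0$ if everyone obeys. Then a driver available at $(a,-1)$ has continuation payoff at least $\Phi^c_{(a,-1)}(z)$ under obedience.
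\end{lemma}

We state the second lemma for groups, since Section~\ref{sec:walk} needs this. A \emph{past} of $E$ consists of a nonempty set $C$ of rewindable drivers, a matrix $c\in\Cost$, and, for each $i\in C$, an origin $a_i\in A_i$ and a node $w_i\in N(a_i)$. It describes drivers who were sent to the nodes $w_i$ and went to the nodes $n_i$. Put
\begin{equation}\label{eq:past}
z=x-\sum_{i\in C}n_i+\sum_{i\in C}w_i,\qquad R_a=\Phi^c_{(a,-1)}(z).
\end{equation}

\begin{lemma}[Embedding]\label{lem:embed}
For every past of $E$ and every $\varepsilon>0$, there is an economy $\hat E$, starting before time $-1$, with the following properties under every core mechanism. If everyone obeys until time $-1$, then:
\begin{enumerate}
\item[(a)] each $i\in C$ is available at $(a_i,-1)$ and is dispatched to carry a rider;
\item[(b)] her continuation payoff under obedience is at most $R_{a_i}+\varepsilon$;
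\item[(c)] if each $i\in C$ instead drives empty to $\ell_i$, the economy at time $0$ is $E$.
\end{enumerate}
\end{lemma}

The economy $\hat E$ contains an outsider who could enter long before time $-1$ and collect one fare on her way to $(a_i,-1)$. The value of that ride is chosen so that her entry just fails to be efficient. She stays out, but she could replace driver $i$, and this limits the marginal product of $i$. By time $0$ she has left no trace in the state.

\begin{corollary}[When STP payoffs are forced]\label{cor:unique}
With unrestricted costs, $U_i=\Phi_i$ for every rewindable driver. Hence a core mechanism with $f=0$ is SPIC if and only if it gives every rewindable driver her STP payoff in every economy.
\end{corollary}

\begin{proof}
Take $a\in A_i$, set $c_{a\ell_i}=0$, and make all other costs large. Since $\Phi_i\ge-\kappa_{T-\tau_i}\ge-\kappa_{T+1}$, the node $n_i$ attains the maximum in~\eqref{eq:step} for $z=x$. Apply Lemma~\ref{lem:rewind}(b), Theorem~\ref{thm:char} and Lemma~\ref{lem:mfp}(c).
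\end{proof}

\section{The Rewind Pricing Mechanism}

Theorem~\ref{thm:char} lets us choose the plan for each economy separately. In this section we make the choice that is best for drivers, and then ask whether leaving the core would allow more.

\subsection{The Best Core Mechanism for Drivers}

Let $d_{ik}=W(x)-W(x+n_i-n_k)$ be the welfare lost when driver $k$ is replaced by a replica of driver $i$.

\begin{definition}[Rewind pricing]
The \emph{rewind pricing mechanism} with fee $f$ assigns to each economy a CE plan with driver payoffs
\begin{equation}\label{eq:best}
\pi^*_k=\min\Big\{\Psi_k,\ \min_i\,[\,U_i+f+d_{ik}\,]\Big\}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:best}
Such a CE plan always exists, and rewind pricing is a SPIC core mechanism. Every SPIC core mechanism with the same fee satisfies $\pi_k(E)\le\pi^*_k(E)$ for all $E$ and $k$. The plan can be computed in polynomial time when $\Cost$ is finite or unrestricted. If costs are unrestricted and all drivers of $E$ are rewindable, then
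\[
\pi^*_k=\min\{\Psi_k,\ \Phi_k+f\}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:best}, adds the caps to the residual network as arcs and computes shortest paths. All plans are CE plans, and fares pass from riders to drivers only for completed trips. Thus, for $f=0$, rewind pricing is strictly budget balanced and individually rational for riders whatever the drivers do. From any history, its obedient outcome is welfare-optimal, in the core, envy-free and individually rational for drivers. These are the properties established for STP in~\cite[Theorem~2]{MFP}.

\medskip\noindent\textbf{Example~\ref{ex:one} (Continued).}
Move the driver back to time $-1$, at either location. She would serve the first rider and create welfare $100-2$. A replica would serve the second rider and add $60-2$. Thus $U_1=1+58=59$, and rewind pricing sets the fare to $60$. This is a second price, where the losing bid comes from a rider whom the driver could have reached one period earlier. No SPIC core mechanism sets a higher fare. If costs were unrestricted, the only possible fare would be $1$.

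\subsection{Mechanisms Outside the Core}

With unrestricted costs, the upper bound does not depend on competitive prices. Call a mechanism \emph{anonymous} if renaming a driver does not change her payoff in the assigned plan.

\begin{theorem}\label{thm:nocore}
Let costs be unrestricted and let $\varepsilon\ge0$. Consider an anonymous, temporally consistent, SPIC mechanism with fee $f$. Suppose that each of its plans is budget balanced, individually rational for riders, envy-free for drivers, and within an additive $\varepsilon$ of optimal welfare. Then every rewindable driver in every economy has
\[
\pi_i(E)\le\Phi_i+f+\varepsilon.
\]
\end{theorem}

The proof is in Appendix~\ref{app:nocore}. It gives the driver a past with many identical colleagues, all of whom are sent home. She cannot be promised more than they are, and the budget cannot support a premium for all of them. For $f=\varepsilon=0$, the theorem says that the lowest competitive payoffs are also the highest that any such mechanism can offer to rewindable drivers.

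\section{Walkouts}\label{sec:walk}

Drivers sometimes withhold supply together in order to raise prices~\cite{YMW}. The core does not address this, since it concerns groups that leave and trade among themselves. In this section we consider groups that stay and force a replan.

\begin{definition}[Walkout-proofness]
A \emph{walkout} is a deviation in a single period by each member of a nonempty set of available drivers. The other drivers obey, and everyone obeys afterwards. A mechanism is \emph{walkout-proof} if, at every history of every economy, no walkout makes all of its members strictly better off. There are no side payments.
\end{definition}

\begin{theorem}\label{thm:walk}
A core mechanism with fee $f$ is walkout-proof if and only if, for every economy $E$ and every past of $E$, some $i\in C$ satisfies
\begin{equation}\label{eq:walk}
\pi_i(E)\le c_{a_i\ell_i}+R_{a_i}+f.
\end{equation}
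STP is walkout-proof. With unrestricted costs, so is every SPIC core mechanism.
\end{theorem}

See Appendix~\ref{app:walk} for the proof. Under STP, each member would have to end up at a node whose replica value has risen. But then this region has not lost drivers, contrary to Lemma~\ref{lem:comp}. With stationary costs, walkout-proofness is a real restriction.

\begin{example}[A profitable walkout]\label{ex:walk}
Use the locations and costs of Example~\ref{ex:one}, with $f=0$ and $T=3$. Two drivers have type $(1,A,0)$. Two riders value $(B,B,1)$ at $5$ each, and two value $(B,B,2)$ at $10$ each. In the optimal plan both drivers go to $B$ at once, and each creates welfare $\Psi_i=12$. A replica of a rewound driver adds nothing, so $U_i=1$. Rewind pricing gives each driver a payoff of $1$.

Suppose that both drivers stay at $A$ in the first period. The riders with value $5$ are now out of reach, and $\Psi_i=8$ in the new economy. If one driver is rewound to time $0$, the optimal welfare is $12+8=20$. Adding a replica of her raises it to $24$. Thus $U_i=1+4=5$, and each driver ends with $5-1=4>1$. The rides that each driver abandoned have raised the other's cap.
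\end{example}

\section{Concluding Remarks}

We have determined which driver payoffs are compatible with obedience, the core and temporal consistency. They range from those of STP to those of rewind pricing. Without a fee, the two ends agree on rewindable drivers when costs are unrestricted. With stationary costs they can be far apart, and resistance to walkouts is a new reason to prefer STP.

\paragraph{What triggers a replan.}
As in~\cite{MFP}, a driver triggers a replan even if she declines a rider and then drives to the same destination. A platform could instead replan only when some driver's position differs from the planned one. The characterization then survives with a weakly higher cap.

\begin{proposition}\label{prop:trigger}
Suppose that every location $a$ has some $b\ne a$ with $\delta(a,b)=1$. Consider a mechanism with fee $f$ that assigns a CE plan to each economy, but replans only when some driver's next node (possibly $\bot$) differs from the planned one. It is SPIC if and only if every rewindable driver in every economy has
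\[
\pi_i(E)\le f+\inf_{c\in\Cost,\ a\in A_i}\Big[c_{a\ell_i}+\min_{w\in N(a)\setminus\{n_i\}}\Phi^c_{(a,-1)}(x-n_i+w)\Big].
\]
\end{proposition}

The proof is in Appendix~\ref{app:trigger}. After the walkout in Example~\ref{ex:walk}, this cap is still $5$, below the marginal product. In Example~\ref{ex:one} it rises to $99$, even with unrestricted costs. The uniqueness in Corollary~\ref{cor:unique} therefore depends on the original trigger.

\paragraph{Memory.}
The sufficiency proof applies the cap only to plans made after a deviation. So a platform can start with any CE plan and remain SPIC, provided that it uses STP for every replan. This takes one bit of memory and amounts to a collective punishment. The caps measure the cost to drivers of ruling out such devices.

\paragraph{Modeling assumptions.}
The positive cost matrix cannot simply be dropped. With one location and zero costs, keep every driver on the platform, and set each period's fare to the lowest served value, or to zero if a driver is idle. Declining a ride changes no later fare, so this core mechanism is SPIC. Yet a lone driver with a lone rider receives the whole value of the trip, although $U_i=0$. Our results also make no claim about randomized mechanisms, uncertain demand, or groups that deviate in several periods or share their earnings.

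\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

Let $\varphi=\Phi(x)$, $\varphi'=\Phi(x')$ and $\eta=\min_{u\in S}(\varphi_u-\varphi'_u)>0$. Note that $\bot\notin S$. Put
\[
\psi=\varphi-\eta\mathbf 1_S,\qquad \psi'=\varphi'+\eta\mathbf 1_S.
\]
If an arc has both ends or neither end in $S$, its drops do not change. If it has exactly one end in $S$, its drops under $\varphi$ and $\varphi'$ differ by at least $\eta$, and each moves by $\eta$ toward the other. In either case the two new drops lie between the two old ones and have the same sum. Hence $\psi$ and $\psi'$ are potentials. Each rider's term in the dual objective is convex in the drop, so
\[
D_x(\psi)+D_{x'}(\psi')\le D_x(\varphi)+D_{x'}(\varphi')-\eta\,x(S)+\eta\,x'(S).
\]
By Lemma~\ref{lem:mfp}(a), $\varphi$ is the least optimal potential for $x$, so $D_x(\psi)>D_x(\varphi)$. Also $D_{x'}(\psi')\ge D_{x'}(\varphi')$. Therefore $x(S)<x'(S)$.

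For the first inequality in~\eqref{eq:exchange}, take $x=y+u$ and $x'=y+w$. If $u\in S$, then $x(S)\ge x'(S)$, which is impossible. For the second, take $x=y+w$ and $x'=y$. Then $x\ge x'$, so $S$ is empty. \qed

\subsection{Proof of Lemma~\ref{lem:rewind}}\label{app:rewind}

\emph{Part (a).} The inequality $\le$ is~\eqref{eq:exchange} in the extended network. For the converse, take an optimal dispatch for $y+u$. If the driver at $u$ moves to $w\in N(a)$, then
\[
W^c(y+u)=W^c(y+w)-c(u,w),\qquad W^c(y+2u)\ge W^c(y+w+u)-c(u,w).
\]
Subtracting gives $\Phi^c_u(y+u)\ge\Phi^c_u(y+w)$. If she exits, then $\Phi^c_u(y)=-\kappa_{T+1}$. For any $w\in N(a)$ we then have
\[
\Phi^c_u(y+w)\le-\kappa_{T+1}\le\Phi^c_u(y+u),
\]
by~\eqref{eq:exchange} and because a replica can exit.

\emph{Part (b).} For every $w\in N(a)$, \eqref{eq:step} and~\eqref{eq:exchange} give
\[
c_{a\ell_i}+\Phi^c_u(y+w)\ge\Phi_{n_i}(y+w)\ge\Phi_{n_i}(y+n_i)=\Phi_i.
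\]
This holds for all $a\in A_i$ and $c\in\Cost$, so part (a) gives $U_i\ge\Phi_i$. Taking $w=n_i$ in part (a) gives $U_i\le c_{a\ell_i}+\Phi^c_u(x)$. Under the stated condition, the right-hand side equals $\Phi_i$. \qed

\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}

\begin{proof}[Proof of Lemma~\ref{lem:promise}]
The remainder of the plan in force is a core plan for the current economy, and so it is optimal. Let $\omega$ be the welfare from the trips and exits that it starts in the current period. The optimal welfare of the current economy is then $\omega+W(z)$.

With an extra driver at $u=(a,-1)$, we can keep those actions and attain $\omega+W^c(z+u)$. The replica value of the node $u$ in the current economy is therefore at least $\Phi^c_u(z)$. The node of a driver who has not entered has a free arc to $u$, so its replica value is no smaller. Lemma~\ref{lem:mfp}(c) completes the proof.
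\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:embed}]
\emph{Step 1: the period before $E$.}
Let $\bar E$ extend $E$ back to time $-1$, with costs $c$ in the new period. Give each $i\in C$ the type $(1,a_i,-1)$. The other drivers keep their types, so none of them is available before time $0$. For each $i\in C$, add a rider with value $G$ for the trip from $(a_i,-1)$ to $w_i$.

It is feasible to serve all the new riders, and there are finitely many dispatches. Fix $G$ so large that every optimal dispatch serves them all, both in $\bar E$ and in $\bar E$ with one extra driver at any node $(a,-1)$. Serving them moves $|C|$ drivers to the nodes $w_i$. In the second case it leaves one driver at $(a,-1)$. Hence, if $\bar W$ is the optimal welfare of $\bar E$, the optimal welfare with the extra driver is $\bar W+R_a$.

\emph{Step 2: the outsider.}
Extend $\bar E$ back to time $-s$, using a strictly positive matrix $c^\circ\in\Cost$ in every added period. Any route that starts at time $-s$ and lasts until time $-1$ or later costs at least
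\[
m_s=(s-1)\,\frac{\min_{a,b}c^\circ_{ab}}{\max_{a,b}\delta(a,b)}.
\]
Let $V$ be the total value of the riders of $\bar E$. Choose $s\ge2+\max_{a,b}\delta(a,b)$ so large that $m_s>V$ and $m_s>R_a+\varepsilon$ for all $a$.

Fix a location $a^\circ$ and add an \emph{outsider} of type $(0,a^\circ,-s)$. For each location $a$, let $K_a$ be the least cost of a route from $(a^\circ,-s)$ whose last trip is $(a,a,-2)$. Such a route exists, and $K_a\ge m_s$. Add one \emph{early rider} for the trip $(a,a,-2)$, with value $K_a-R_a-\varepsilon>0$. This defines $\hat E$.

\emph{Step 3: the outsider stays out.}
Only the outsider can serve an early rider, and she can serve at most one. If she stays out, the best welfare is $\bar W$. Suppose that she enters.
\begin{itemize}
\item If she serves the early rider at $a$, she reaches $(a,-1)$ having contributed at most $-R_a-\varepsilon$. By Step~1, the rest of the dispatch is worth at most $\bar W+R_a$. Total welfare is at most $\bar W-\varepsilon$.
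\item If she serves no early rider, her costs exceed the value of her riders. Indeed, either she serves nobody and has a positive cost, or she serves a rider of $\bar E$ and has a cost of at least $m_s>V$. Deleting her route leaves a feasible dispatch for $\bar E$, so total welfare is less than $\bar W$.
\end{itemize}
Thus the optimal welfare of $\hat E$ is $\bar W$. Every core plan keeps the outsider out and serves all the riders added in Step~1. This proves (a).

\emph{Step 4: the payoff bound.}
Remove a driver $i\in C$ from $\hat E$. The outsider can take a cheapest route through the early rider at $a_i$, and then take the place of $i$ at $(a_i,-1)$. This attains welfare $\bar W-R_{a_i}-\varepsilon$. So the marginal product of $i$ in $\hat E$ is at most $R_{a_i}+\varepsilon$, and by Lemma~\ref{lem:mfp}(c) so is her payoff. She has no costs or payments before time $-1$, which proves (b).

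Finally, the outsider and all added riders are absent from the economy at time $0$. If each $i\in C$ drives empty to $\ell_i$, she has her type from $E$, as do all other drivers. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\emph{Necessity.} Let $i$ be rewindable in $E$. Fix $c\in\Cost$ and $a\in A_i$, and put $u=(a,-1)$ and $y=x-n_i$. Consider the past with $C=\{i\}$, $a_i=a$, and $w_i$ attaining the minimum in Lemma~\ref{lem:rewind}(a). Then $R_a=\Phi^c_u(y+u)$.

In the economy of Lemma~\ref{lem:embed}, let driver $i$ drive empty to $\ell_i$ at time $-1$ and obey afterwards. This is a deviation, since she was dispatched to carry a rider. The mechanism switches to its plan for $E$, so SPIC requires
\[
\pi_i(E)-c_{a\ell_i}-f\le\Phi^c_u(y+u)+\varepsilon.
\]
Let $\varepsilon\to0$ and take the infimum over $a$ and $c$.

\emph{Sufficiency.} The game has a finite horizon and observed actions, so it is enough to rule out one-shot deviations. Leaving is not profitable: a replica of the driver could also leave, and her obedient payoff is at least her current replica value.

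Suppose then that driver $i$ deviates by an empty trip. Shift time so that she starts it at $u=(a,-1)$, and let $c$ be the current cost matrix. Let $E$ be the resulting economy at time $0$, with supply $y+n_i$. Had she obeyed, the supply would have been $y+w$ for some $w\in N(a)\cup\{\bot\}$. Since $a\in A_i$, her payoff from the deviation is
\[
\pi_i(E)-c_{a\ell_i}-f\ \le\ U_i(E)-c_{a\ell_i}\ \le\ \Phi^c_u(y+u)\ \le\ \Phi^c_u(y+w).
\]
The last step is~\eqref{eq:exchange}. By Lemma~\ref{lem:promise}, obeying gives her at least $\Phi^c_u(y+w)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:best}}\label{app:best}

Fix an optimal integral flow, and let $\gamma$ denote arc costs in its residual network. We use two standard facts about minimum cost flows~\cite{AMO}. First, the optimal potentials are the solutions of
\[
\varphi_\bot=0,\qquad \varphi_w\le\varphi_u+\gamma(u,w)\quad\text{for every residual arc }(u,w).
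\]
Second, the residual distance from $u$ to $w$ is the welfare lost when the supply changes by $u-w$. So the distance from $\bot$ to $n_k$ is $\Psi_k$, and the distance from $n_i$ to $n_k$ is $d_{ik}$.

For each rewindable driver $i$, add an arc of length $U_i+f$ from $\bot$ to $n_i$. This imposes $\varphi_{n_i}\le U_i+f$. To keep all distances finite, also add an arc of large length $M$ from $\bot$ to every other node. By Lemma~\ref{lem:rewind}(b), $\Phi(x)$ solves the enlarged system. Hence there is no negative cycle, and the distances from $\bot$ form the greatest solution.

A simple path from $\bot$ uses an added arc only as its first arc. For large $M$, no shortest path to a driver's node uses one of the arcs of length $M$. The distance to $n_k$ is therefore $\pi^*_k$. Lemma~\ref{lem:mfp}(b) turns this solution into a CE plan. It respects the caps, so rewind pricing is SPIC by Theorem~\ref{thm:char}.

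Now take any SPIC core mechanism with fee $f$. By Lemma~\ref{lem:mfp}(c), its payoffs come from an optimal potential, so $\pi_k\le\Psi_k$ and $\pi_k\le\pi_i+d_{ik}$. Theorem~\ref{thm:char} gives $\pi_i\le U_i+f$. Hence $\pi_k\le\pi^*_k$.

If $\Cost$ is finite, each term in~\eqref{eq:U} takes two minimum cost flow computations. If costs are unrestricted, $U_i=\Phi_i$ for rewindable drivers by Corollary~\ref{cor:unique}. The running time is thus polynomial in the size of the network, the number of drivers and, in the first case, $|\Cost|$.

For the last formula, $\Phi_i+d_{ik}\ge\Phi_k$ because $\Phi(x)$ is an optimal potential, and equality holds at $i=k$. \qed

\subsection{Proof of Theorem~\ref{thm:nocore}}\label{app:nocore}

Fix $E$, a rewindable driver $i$, an origin $a\in A_i$ and $\theta>\varepsilon$. Put $y=x-n_i$, $\kappa=\kappa_{T+1}$ and $K=\Phi_i+\kappa+\theta$. Since $\Phi_i\ge-\kappa$, we have $K>0$.

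For $m\ge1$, define $E_m$ by extending $E$ back to time $-1$ and replacing $i$ with $m$ drivers of type $(1,a,-1)$. The trip $(a,\ell_i,-1)$ costs $K$, and one new rider values it at $G$. Every other trip in the new period costs $Z$. Choose $G>\varepsilon$ with
\begin{equation}\label{eq:G}
G+W(x)-K+\kappa>W(y)+\varepsilon.
\end{equation}
Choose $Z$ larger than $\kappa+\varepsilon$ plus the total value of all riders. Neither choice depends on $m$.

\emph{Step 1: the dispatch in $E_m$.}
A dispatch that uses a trip of cost $Z$ in the new period improves by more than $\varepsilon$ if that driver exits instead. So some number $k$ of the new drivers take the trip $(a,\ell_i,-1)$, and the rest exit. If $k\ge1$ and the new rider is served, the best possible welfare is
\[
\omega(k)=G+W(y+kn_i)-kK-(m-k)\kappa.
\]
By~\eqref{eq:exchange}, for $k\ge1$,
\[
\omega(k+1)-\omega(k)=\Phi_{n_i}(y+kn_i)-K+\kappa\le-\theta.
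\]
Hence $k\ge2$ loses more than $\varepsilon$. So does $k=0$, by~\eqref{eq:G}, and so does $k=1$ without the rider, since $G>\varepsilon$. The optimal welfare is therefore $\omega(1)$. The mechanism's plan sends exactly one new driver on the trip, with the rider, and the others exit.

\emph{Step 2: payoffs in $E_m$.}
By envy-freeness, the $m$ new drivers have a common payoff $p_m$. By budget balance and rider individual rationality, the payoffs of all drivers sum to at most $\omega(1)$. This is $-m\kappa$ plus a constant that does not depend on $m$.

Each of the other drivers can decline every dispatch, since she can always either stay in place or leave. She then bears only costs from $E$ and at most $T$ fees. By SPIC, her payoff is bounded below independently of $m$. It follows that $p_m\le-\kappa+O(1/m)$.

\emph{Step 3: the deviation.}
Let the driver who is assigned the new rider make the trip empty. The economy at time $0$ is then $E$, up to her name. Anonymity and SPIC give $\pi_i(E)-K-f\le p_m$. That is,
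\[
\pi_i(E)\le\Phi_i+\theta+f+O(1/m).
\]
Let $m\to\infty$ and then $\theta\downarrow\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:walk}}\label{app:walk}

\emph{Necessity.} Suppose that, for some past, \eqref{eq:walk} fails for every $i\in C$. Choose $\varepsilon>0$ smaller than each violation, and apply Lemma~\ref{lem:embed}. If all members drive empty to their locations $\ell_i$, member $i$ receives
\[
\pi_i(E)-c_{a_i\ell_i}-f>R_{a_i}+\varepsilon.
\]
So all of them gain.

\emph{Sufficiency.} Suppose that all members of a walkout $C$ gain, and shift time so that it occurs at time $-1$. Leaving is never profitable, so each member $i$ takes an empty trip from some location $a_i$. Let $E$ be the resulting economy, with supply $x$. The planned supply was
\[
z'=x-\sum_{i\in C}n_i+\sum_{i\in C}w'_i,\qquad w'_i\in N(a_i)\cup\{\bot\}.
\]
Put $w_i=w'_i$ if $w'_i\ne\bot$, and $w_i=n_i$ otherwise. With the current cost matrix $c$, this is a past of $E$, and its supply~\eqref{eq:past} satisfies $z\ge z'$. By Lemma~\ref{lem:promise} and~\eqref{eq:exchange}, obedience gives member $i$ at least $\Phi^c_{(a_i,-1)}(z')\ge R_{a_i}$. The member who satisfies~\eqref{eq:walk} does not gain, a contradiction.

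\emph{The remaining claims.} We show that~\eqref{eq:walk} holds for some member whenever $\pi_i\le\Phi_i+f$ for all rewindable drivers. This covers STP. By Theorem~\ref{thm:char} and Corollary~\ref{cor:unique}, it also covers every SPIC core mechanism when costs are unrestricted.

Fix a past and let $S=\{u:\Phi_u(x)>\Phi_u(z)\}$. If $n_i\in S$ for all $i\in C$, then~\eqref{eq:past} gives $x(S)\ge z(S)$, contrary to Lemma~\ref{lem:comp}. So some $i\in C$ has
\[
\Phi_i\le\Phi_{n_i}(z)\le c_{a_i\ell_i}+R_{a_i},
\]
where the second inequality follows from~\eqref{eq:step}. \qed

\subsection{Proof of Proposition~\ref{prop:trigger}}\label{app:trigger}

The assumption on $\delta$ ensures that $N(a)\setminus\{n_i\}$ is nonempty.

For necessity, apply Lemma~\ref{lem:embed} with $C=\{i\}$ and any $w_i\ne n_i$. That lemma concerns only the initial plan, so it is unaffected by the trigger. The deviation to $n_i$ changes the driver's next node and causes a replan. As in Theorem~\ref{thm:char}, it follows that $\pi_i(E)\le c_{a\ell_i}+\Phi^c_{(a,-1)}(x-n_i+w_i)+f$.

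For sufficiency, the remainder of the plan in force is always a CE plan for the current economy, so Lemma~\ref{lem:promise} applies. Leaving is unprofitable as before. A deviation that keeps the planned node forfeits a nonnegative fare, incurs the fee, and changes nothing else for the driver.

Any other deviation goes from some $u=(a,-1)$ to $n_i$, in place of a planned node $w\ne n_i$. Let $y$ be the supply of the other drivers. If $w\in N(a)$, the cap bounds the payoff from deviating by $\Phi^c_u(y+w)$. If $w=\bot$, it bounds this payoff by $\Phi^c_u(y+w')\le\Phi^c_u(y)$, for any $w'\in N(a)\setminus\{n_i\}$. In both cases Lemma~\ref{lem:promise} shows that obeying is at least as good. \qed

\end{document}
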